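# Crossing Response Curves and the Identification of Individual Policy Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies what the distribution of structural derivatives reveals about individual policy effects in nonseparable models with a scalar, conditionally exogenous treatment. Suppose that, given the treatment, the outcome and its first $k$ derivatives have a smooth positive density satisfying domination and Lipschitz conditions. We show that exactly one smooth model generates this density and has response curves that cross at most $k$ times on short intervals. Its curves solve an explicit differential equation. When the derivatives are observed, as the first one is under Shephard's lemma, a bound on crossings therefore identifies every individual's policy effect. Rank invariance is the case $k=0$. For $k=1$ we also drop the crossing restriction and allow kinks. The identified set for the joint law of two potential outcomes is then, up to closure, exactly the set allowed by Rice's upcrossing inequality. This holds whether the law of the derivative is known or only bounded in convex order.

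**Keywords:** Counterfactual distribution; Nonseparable model; Rank invariance; Single crossing.

## 1 Introduction

This paper studies the effects of finite policies on individuals in nonseparable models. Wang, Zhang and Zhang (2025), henceforth WZZ, show that the marginal policy effect (MPE) on a quantile is the average policy-weighted structural derivative of the people at that quantile. Their result needs no rank invariance, because people who overtake one another cancel to first order. Under a finite policy they do not cancel. To say who gains and how far people move, the usual approach assumes that individual response curves never cross (Matzkin, 2003). That assumption forces everyone with the same treatment, covariates and outcome to have the same marginal effect.

Our first contribution is an identification theorem for curves that do cross. Take the conditional density of the outcome and its first $k$ structural derivatives, and suppose it is smooth, positive and satisfies the regularity conditions of Section 3. We construct from it a differential equation of order $k+1$, whose solutions form the *canonical model*. Theorem 1 shows that this is the only smooth model that generates the density and whose curves cross at most $k$ times on short intervals. Neither the dimension of the unobservables nor invertibility is assumed. Both follow from the bound on crossings.

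The leading case is $k=1$, where absolutely continuous curves suffice. It applies to cost and profit data, in which the envelope theorem makes the first derivative observable. Applied to a first stage with observed derivatives, the theorem gives a control variable under multidimensional heterogeneity.

Our second contribution, for $k=1$, determines what survives without any crossing restriction. The representation of WZZ counts net crossings of an outcome level. Rice's (1945) formula counts gross crossings, and so bounds the share of people who pass any curve. Theorem 2 is a converse: up to closure, these bounds are the only restrictions on the joint law of two potential outcomes. On every interval where its curves cross at most once, the canonical model attains all the bounds together. Theorem 2 also covers ordinary cross-sections, where the derivative is unobserved and the researcher bounds its dispersion.

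Joint laws of potential outcomes have been bounded by Heckman, Smith and Clements (1997), Kim (2014), and Nutz and Wang (2022), among others. Masten and Poirier (2020) and Liang (2026) relax rank invariance through the copula. Balakrishnan, Kennedy and Wasserman (2023) study rank-preserving curves as a conservative summary for continuous treatments. Section 4.1 compares the methods and credits the mathematical tools we use.

Section 2 sets out the parameters, and Section 3 states the two theorems. Section 4 applies them to single-equation and triangular models. Section 5 comments on estimation, and Section 6 concludes. All proofs are in the Supplementary Appendix.

## 2 Target Parameter

Let $Y$ be a scalar outcome, $D$ a scalar treatment, and $X$ a vector of covariates. We call the values of $D$ *doses*.

**Definition 1 (Response Curve and Policy Effect).** An individual's *response curve* $d\mapsto Y(d)$ gives the outcome at each dose, so that $Y=Y(D)$. A policy $\pi$ replaces $D$ by $\pi(D,X)$ and produces $Y^\pi:=Y(\pi(D,X))$. The *individual policy effect* is $Y^\pi-Y$.

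We seek this effect itself or, failing that, the joint law of $(Y,Y^\pi)$. The MPE depends only on the marginal laws of counterfactual outcomes.

A *model* is the law of the response curve given $X=x$. We suppress $x$ until Section 4.

**Definition 2 (Crossings).** Let $Y(\cdot)$ and $\tilde Y(\cdot)$ be independent draws from a model. The model is *$k$-crossing* on an interval if, almost surely, the interval contains no $k+2$ increasing doses at which $Y-\tilde Y$ strictly alternates in sign. It is *locally $k$-crossing* if this holds on every interval shorter than some fixed positive length.

**Example 1.** A model that is increasing in a scalar error is 0-crossing. The model $Y(d)=T(d,A+Bd)$ is 1-crossing for any random $(A,B)$ and any $T$ strictly increasing in its second argument. A random polynomial of degree $k$ is $k$-crossing.

**Example 2.** Consider firms with two inputs and constant returns, and normalize the second input price to one. Let $D$ be the log price of the first input and $Y$ the log unit cost. By Shephard's lemma, $Y'(D)$ is the observed cost share of the first input. The model is 1-crossing if the cost ranking of two firms reverses at most once as the price rises.

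## 3 Structural Interpretations

### 3.1 Nonseparable Models and Related Assumptions

**Assumption S1.** The response curve is $Y(d)=m(d,X,\varepsilon)$, where $\varepsilon$ has arbitrary dimension and $\varepsilon\perp\!\!\!\perp D\mid X$. Given $X$, both $D$ and $\pi(D,X)$ lie in a compact interval $I$, on which $D$ has a positive density.

Fix an integer $k\ge0$, and call $\mathbf Y(d):=(Y(d),Y'(d),\dots,Y^{(k)}(d))$ the *jet* at $d$. We write its values as $(u,v)$, with $u=(u_0,\dots,u_{k-1})$ and $u_k:=v$. Let $p(d,u,v)$ be a probability density in $(u,v)$ for each $d\in I$. For $k=1$ we write $p(d,y,v)$, with $y$-marginal density $f(y|d)$ and CDF $F(y|d)$. The density $p$ has one of two sources.

**Assumption S2.** One of the following holds.

(a) The jet $\mathbf Y(D)$ is observed, and $p(d,\cdot)$ is its density given $D=d$.

(b) $k=1$, and $f(\cdot|d)$ is the density of $Y$ given $D=d$. The law of $Y'(d)$ given $Y(d)=y$ is dominated in convex order by the law with density $p(d,y,\cdot)/f(y|d)$, which the researcher specifies.

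Define

$$
\mathcal Tp:=\partial_dp+\sum_{i=0}^{k-1}u_{i+1}\,\partial_{u_i}p,
\qquad
a(d,u,v):=\frac{1}{p(d,u,v)}\int_v^\infty \mathcal Tp(d,u,v')\,dv'. \tag{1}
$$

For $k=0$, $a=-\partial_dF/f$ is the local average structural derivative (LASD) of Hoderlein and Mammen (2007).

**Assumption R1 (Regularity).** There is an open interval $J\subseteq\mathbb R$ such that:

(a) $p$ is positive and $C^1$ on $I\times\mathbb R^k\times J$, and zero elsewhere. Each $p(d,\cdot)$ has finite first moments.

(b) $p+|\partial_dp|+\sum_{i<k}|\partial_{u_i}p|\le g(v)$ for some $g$ with $\int(1+|v|)g(v)\,dv<\infty$.

(c) $a$ is $C^1$ on $I\times\mathbb R^k\times J$. Its partial derivatives in $(u,v)$ are bounded in absolute value by a constant $K$. It tends to zero as $v$ approaches a finite endpoint of $J$.

Appendix B gives examples with $J=\mathbb R$ and $J=(0,1)$. Under S2(b), the conditional mean of $v$ is not a free choice, since it must equal the LASD.

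We use three classes of models.

- $\mathcal M_k$ contains the *smooth* models that fit $p$. Their curves have an absolutely continuous $k$-th derivative, $\mathbb E\int_I|Y^{(k+1)}|<\infty$, and $\mathbf Y(d)$ has density $p(d,\cdot)$ for almost every $d$.
- For $k=1$, $\mathcal M_=$ contains the models with absolutely continuous curves such that $(Y(d),Y'(d))$ has density $p(d,\cdot)$ for almost every $d$.
- For $k=1$, $\mathcal M_\le$ contains the models with absolutely continuous curves such that $Y(d)$ has CDF $F(\cdot|d)$ and the convex-order bound in S2(b) holds almost everywhere.

Thus $\mathcal M_1\subseteq\mathcal M_=\subseteq\mathcal M_\le$. The last two classes allow kinks.

### 3.2 Structural Representation of Response Curves

The *canonical model* draws a jet from $p$ at the left endpoint of $I$ and continues it by solving

$$
\gamma^{(k+1)}(d)=a\big(d,\gamma(d),\dots,\gamma^{(k)}(d)\big). \tag{2}
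$$

Fix $\ell>0$ with $K(\ell+\dots+\ell^{k+1})<1/2$.

**Theorem 1 (Structural Representation of Response Curves).** Under Assumption R1:

(i) The canonical model belongs to $\mathcal M_k$ and is $k$-crossing on every interval of length at most $\ell$.

(ii) Every model in $\mathcal M_k$ satisfies $\mathbb E[Y^{(k+1)}(d)\mid\mathbf Y(d)]=a(d,\mathbf Y(d))$ for almost every $d$.

(iii) The canonical model is the only locally $k$-crossing model in $\mathcal M_k$.

(iv) For $k=1$, it is the only locally 1-crossing model in the larger class $\mathcal M_=$.

Part (ii) carries the LASD identity to higher derivatives. Part (iii) says that, under a bound on crossings, this conditional average is each individual's own derivative. The heterogeneity that matters for the outcome then has exactly $k+1$ dimensions. Part (iv) shows that for $k=1$ a second derivative need not be assumed, because single crossing produces it.

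Like rank invariance, local $k$-crossing cannot be refuted once R1 holds. In contrast, $k$-crossing on all of $I$ is refutable. It is compatible with $p$ in $\mathcal M_k$ if and only if the canonical model has this property.

### 3.3 Structural Representation of Reranking

Let $k=1$ and fix $d_0<d_1$ in $I$. Define

$$
L(d,y,w):=\int(v-w)_+\,p(d,y,v)\,dv,
\qquad
\mathcal A(\gamma):=\int_{d_0}^{d_1}L(s,\gamma(s),\gamma'(s))\,ds. \tag{3}
$$

The quantity $\mathcal A(\gamma)$ is Rice's expression for the expected number of times a response curve crosses $\gamma$ from below. Anyone who starts below $\gamma$ and ends above it must make such a crossing. This suggests the bound

$$
S(y_0,y_1):=\inf_{\gamma(d_0)=y_0,\ \gamma(d_1)=y_1}\mathcal A(\gamma),
\qquad
H_*(y_0,y_1):=F(y_0|d_0)-S(y_0,y_1),
$$

where the infimum is over absolutely continuous curves.

**Theorem 2 (Converse of Rice's Inequality).** Let $k=1$ and let Assumption R1 hold.

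(i) $H_*$ is a CDF with marginals $F(\cdot|d_0)$ and $F(\cdot|d_1)$.

(ii) As the model ranges over $\mathcal M_=$, or over $\mathcal M_\le$, the weak closure of the set of laws of $(Y(d_0),Y(d_1))$ is

$$
\{H:\ H\text{ is a CDF with these marginals, and }H\ge H_*\}.
$$

(iii) Suppose the canonical model is 1-crossing on $[d_0,d_1]$, as it is when $d_1-d_0\le\ell$. Then its joint CDF is $H_*$. Any model in $\mathcal M_=$ with joint CDF $H_*$ coincides with it on $[d_0,d_1]$.

Parts (i) and (ii) hold for any two doses. They imply that knowing the law of the derivative exactly is no more informative, up to closure, than knowing an upper bound on its dispersion. In particular, heterogeneity in marginal effects does not bound reranking away from zero.

Part (iii) gives the canonical model a meaning even when the true curves cross many times. On these intervals it is the model with the most reranking that $p$ permits.

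**Corollary 1 (Reversals of Rank).** Under the assumptions of Theorem 2, take any model in $\mathcal M_=$. The probability that two independent individuals change order between $d_0$ and $d_1$ is at most

$$
\int_{d_0}^{d_1}\!\!\iiint|v-w|\,p(s,y,v)\,p(s,y,w)\,dv\,dw\,dy\,ds. \tag{4}
$$

Equality holds if and only if the model is 1-crossing on $[d_0,d_1]$.

**Example 3 (A Sensitivity Analysis).** Suppose only $Y$ is observed, and $F(y|d)$ is $C^1$ with positive density on $\mathbb R$. Let $U(d):=\Phi^{-1}(F(Y(d)|d))$ be the normal score of an individual's rank. Assume that $U'(d)$, given $U(d)$, is dominated in convex order by $N(0,\sigma^2)$. Rank invariance corresponds to $\sigma=0$.

For $\sigma>0$, equation (2) for the scores is $\gamma''=-\sigma^2\gamma$. Let $t=d_1-d_0$ and suppose $\sigma t\le\pi$. Up to closure, the identified set consists of all copulas that lie above the Gaussian copula with correlation $\cos\sigma t$. The share of the population that moves from below the median to above it is at most $\sigma t/(2\pi)$, and this bound is attained.

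## 4 Applying Theorems 1 and 2 for Identification

### 4.1 Comparison of Identification Strategies

Matzkin (2003) identifies a structural function that is monotone in a scalar error. This corresponds to $k=0$ in Theorem 1. Random coefficient methods (Beran and Hall, 1992) allow crossings and need no data on derivatives, but they fix the functional form. Blundell, Kristensen and Matzkin (2017) recover individual responses with multidimensional errors by differentiating a change-of-variables identity. They assume invertibility in the errors, together with further restrictions. With invertibility of the jet assumed, Theorem 1(iii) would follow directly from part (ii). The new step is to derive it from the bound on crossings.

Kim (2014) and Nutz and Wang (2022) restrict the support of two potential outcomes. Under a monotone effect, Nutz and Wang obtain a least concordant coupling. Theorem 2 instead prescribes the law of the level and slope at every dose. Its extremal element is a smooth structural model that serves many pairs of doses at once.

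Several tools are classical. Equation (2) with $k=1$ is the Euler–Lagrange equation of (3), an instance of Darboux's (1894) solution to the inverse variational problem. Measuring a curve by its crossings with geodesics is Crofton's formula; see Álvarez Paiva and Berck (2010). The rewiring in Appendix A.3 is the Demazure product of permutations, whose min-plus description appears in Tiskin (2015). We also adapt arguments of Steinhaus (1920), de la Vallée Poussin (1929) and Tchen (1980).

### 4.2 Single-Equation Model

We now restore covariates. All conditions hold given $X=x$ for almost every $x$, with $p$ and $I$ measurable in $x$. Let $Y^\pi_{\rm can}$ be the counterfactual outcome in the canonical model. Let $Y^\pi_{\rm rank}:=F^{-1}(F(Y|D,X)\mid\pi(D,X),X)$ be its rank-invariant counterpart.

**Proposition 1.** Let Assumptions S1 and R1 hold.

(i) Suppose S2(a) holds and the true model is locally $k$-crossing and belongs to $\mathcal M_k$, or to $\mathcal M_=$ if $k=1$. Then $Y^\pi=\gamma(\pi(D,X))$ almost surely, where $\gamma$ solves (2) through the observed jet at $D$. Every individual policy effect is identified.

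(ii) Let $k=1$, and let the model range over $\mathcal M_=$ under S2(a), or over $\mathcal M_\le$ under S2(b). Suppose the canonical model is 1-crossing between $d$ and $\pi(d,x)$ for almost every $(d,x)$. For every bounded, continuous, supermodular $\psi$, the closure of the identified set for $\mathbb E[\psi(Y,Y^\pi)]$ is

$$
\big[\ \mathbb E[\psi(Y,Y^\pi_{\rm can})],\ \ \mathbb E[\psi(Y,Y^\pi_{\rm rank})]\ \big].
$$

The lower endpoint is computed in the canonical model, which attains it for all such $\pi$ and $\psi$ simultaneously.

Part (i) remains true when the policy also depends on the individual's observed outcome and derivatives. Part (ii) covers, for example, the rank correlation between $Y$ and $Y^\pi$. It respects the full independence in S1, under which one law of curves must serve individuals at every status quo dose.

In Example 2, a firm's elasticity of substitution is $1-Y''/(Y'(1-Y'))$, and cost minimization requires it to be nonnegative. By Theorem 1(i)–(ii), some model in $\mathcal M_1$ meets this requirement if and only if $a(d,y,v)\le v(1-v)$ everywhere. The canonical curves are then valid cost functions on $I$, so the lower endpoint above remains sharp under cost minimization.

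### 4.3 Triangular System

The control variable of Imbens and Newey (2009), which WZZ use, requires a first stage that is monotone in a scalar error. It generally fails under multidimensional heterogeneity (Kasy, 2011). Theorem 1 provides a replacement when first-stage derivatives are observed.

**Proposition 2.** Let $Y=m(D,X,\varepsilon)$ and $D=h(Z,X,\eta)$, with $(\varepsilon,\eta)\perp\!\!\!\perp Z\mid X$. Suppose the first-stage curves $z\mapsto h(z,X,\eta)$ satisfy the conditions of Proposition 1(i), with $(Z,D)$ in place of $(D,Y)$. Solve the first-stage equation (2) through the observed jet, and let $V\in\mathbb R^{k+1}$ be the jet of this solution at the smallest value of $Z$. Then $V$ is identified for each individual, and $\varepsilon\perp\!\!\!\perp D\mid V,X$.

Proposition 1 of WZZ can therefore be applied with covariates $(V,X)$. Under its regularity conditions, it identifies the MPE for every Hadamard-differentiable functional.

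Table 1 collects the results.

**Table 1: What the distribution of structural derivatives identifies**

| Information | Crossing restriction | Conclusion | Result |
|---|---|---|---|
| First $k$ derivatives observed | Locally $k$-crossing | Every individual effect | Proposition 1(i) |
| First derivative observed, or bounded in convex order | None | Joint laws $H\ge H_*$, up to closure | Theorem 2 |
| First $k$ first-stage derivatives observed | Locally $k$-crossing first stage | Control variable of dimension $k+1$ | Proposition 2 |

## 5 Overview of Estimation Approaches

The results suggest a plug-in procedure.

1. Estimate $p$ and its first derivatives under S2(a). Under S2(b), estimate $F$ and specify the dispersion bound.
2. Compute $a$ from (1), and solve (2) from each observed or simulated jet.

By Gronwall's inequality, a uniform error in $a$ produces an error of at most the same order in the curves. Equality in (4) offers a check of single crossing over a given range of doses. We do not develop sampling theory here.

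## 6 Conclusion

Under Assumption R1, the law of the outcome and its first $k$ derivatives determines exactly one smooth, locally $k$-crossing model. For $k=1$, this model also gives the sharp bound on reranking over every interval where it is 1-crossing. For arbitrary pairs of doses, Rice's inequality describes the identified set up to closure.

The results require information on derivatives, either observed or assumed, and the models that fill out the set in Theorem 2(ii) have kinks. Two questions remain open. The first is the identified set for $k\ge2$ without a crossing restriction. The second is the sharp form of Proposition 1(ii) for policies so large that canonical curves cross twice.

## Supplementary Appendix

### A Proof of Main Results

Set $a=0$ for $v\notin J$. By R1(c), the extended $a$ is continuous and $K$-Lipschitz in $(u,v)$ for the $\ell^1$ norm. Hence (2) has a unique solution on $I$ through every jet. Solutions with $v\notin J$ have a constant $k$-th derivative, so solutions that start with $v\in J$ keep $v\in J$.

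#### A.1 Proof of Theorem 1(i)–(iii)

*(i)* By (1), $\partial_v(ap)=-\mathcal Tp$. Along a solution with $v\in J$, the derivative of $p$ is therefore $\mathcal Tp+a\,\partial_vp=-p\,\partial_va$. The Jacobian determinant of the flow on $\mathbb R^k\times J$ has logarithmic derivative $\partial_va$, the divergence of the vector field. Their product is constant, so the flow carries $p(d,\cdot)$ to $p(d',\cdot)$. Linear growth of $a$, R1(a) and Gronwall's inequality give $\mathbb E\int|Y^{(k+1)}|<\infty$.

Let $\Delta$ be the difference of two solutions. Suppose it has $k+1$ distinct zeros in an interval of length at most $\ell$. By Rolle's theorem, each $\Delta^{(j)}$ with $j\le k$ vanishes somewhere in that interval. In the supremum norm on the interval,

$$
\|\Delta^{(j)}\|\le\ell^{k+1-j}\|\Delta^{(k+1)}\|,
\qquad
\|\Delta^{(k+1)}\|\le K\sum_{j\le k}\|\Delta^{(j)}\|\le\tfrac12\|\Delta^{(k+1)}\|.
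$$

Thus $\Delta\equiv0$. Distinct solutions therefore meet at most $k$ times on such an interval.

*(ii)* Let $\bar a(d,\cdot)$ be the conditional mean in question. For $\phi\in C_c^1(\mathbb R^{k+1})$, differentiate $\mathbb E[\phi(\mathbf Y(d))]$ in the given model and in the canonical one. The two derivatives agree, so

$$
\iint\partial_v\phi\,(\bar a-a)\,p\,du\,dv=0
$$

for almost every $d$. Using a countable dense set of $\phi$, we find that $(\bar a-a)p$ does not depend on $v\in\mathbb R$. It is integrable in $v$ for almost every $u$, so it is zero.

*(iii)* Take a locally $k$-crossing model in $\mathcal M_k$. Its jets are continuous, so they have density $p(d,\cdot)$ at every $d$. Let $[d,d']$ be an interval on which the model is $k$-crossing. We claim that $Y(d')$ is almost surely a function of $\mathbf Y(d)$.

Suppose not. Then for some $c$, the events $A=\{Y(d')>c\}$ and $B=\{Y(d')<c\}$ both have positive conditional probability given $\mathbf Y(d)$, on a set of positive probability. For an event $E$, let $p_E$ be the subdensity of $\mathbf Y(d)$ on $E$, truncated at one. The function

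$$
r(z):=\int p_A(z+z')\,p_B(z')\,dz'
$$

is continuous, and $r(0)>0$.

Let $s_i=i/(k+1)$ for $i=0,\dots,k$. Let $q$ be the polynomial of degree at most $k$ with $q(s_i)=(-1)^{k-i+1}$. Put $q_h(s):=\delta h^kq(s/h)$, and let $z_h$ be its jet at zero. For $h\le1$, $|z_h|$ is at most a constant times $\delta$. Fix $\delta>0$ so small that $r(z_h)>r(0)/2$ for all $h\le1$.

Let $A_h$ and $B_h$ be the intersections of $A$ and $B$ with the event

$$
\Big\{\sup_{0\le s\le h}|Y^{(k)}(d+s)-Y^{(k)}(d)|\le\delta/4\Big\}.
$$

Define $r_h$ from $A_h,B_h$ as $r$ was defined from $A,B$. Then $r_h$ is continuous, and

$$
\|r-r_h\|_\infty\le\mathbb P[A\setminus A_h]+\mathbb P[B\setminus B_h]\to0
\quad\text{as }h\downarrow0.
$$

Fix $h<\min\{1,d'-d\}$ with $r_h(z_h)>0$. With positive probability, two independent curves satisfy $Y\in A_h$ and $\tilde Y\in B_h$, and their jets at $d$ differ by a vector in any prescribed neighborhood of $z_h$.

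Choose the neighborhood so that the corresponding Taylor polynomial is within $\delta h^k/4$ of $q_h$ on $[0,h]$. Each of the two Taylor remainders is at most $\delta h^k/4$. Hence $Y-\tilde Y$ has the sign of $q(s_i)$ at $d+hs_i$. These $k+1$ signs alternate and the last is negative, while $Y(d')>\tilde Y(d')$. This contradicts $k$-crossing and proves the claim.

Apply the claim to countably many $d'$ dense in a right neighborhood of $d$. The curve on that neighborhood is then a function of $\mathbf Y(d)$. So is $Y^{(k+1)}(d)$, which exists almost surely for almost every $d$. By (ii), it equals $a(d,\mathbf Y(d))$. By Fubini's theorem, almost every curve solves (2). Its initial jet has the canonical law, so the model is canonical. ∎

#### A.2 Two Lemmas on Upcrossings

From now on $k=1$. By R1(b), $f$ is bounded and $L$ is continuous in all its arguments and $C^1$ in $(y,w)$. Moreover,

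$$
L+|\partial_yL|\le C(1+|w|),\qquad|\partial_wL|\le C. \tag{A.1}
$$

For a given model, write $N(y_0,y_1):=\mathbb P[Y(d_0)\le y_0,\ Y(d_1)>y_1]$. Its joint CDF is $F(y_0|d_0)-N(y_0,y_1)$.

**Lemma 1.** Every model in $\mathcal M_\le$ satisfies $N\le S$.

*Proof.* Let $\gamma$ be absolutely continuous, and put $W=Y-\gamma$. For continuous $\phi\ge0$ with compact support,

$$
\int\phi(c)\,1\{W(d_0)\le c<W(d_1)\}\,dc\le\int_{d_0}^{d_1}\phi(W(s))\,W'(s)_+\,ds.
$$

Take expectations and apply the convex-order bound:

$$
\int\phi(c)\,N(\gamma(d_0)+c,\gamma(d_1)+c)\,dc\le\int\phi(c)\,\mathcal A(\gamma+c)\,dc.
$$

Both factors multiplying $\phi$ are continuous in $c$, the first because the marginals have no atoms and the second by (A.1). Let $\phi$ concentrate at zero, and take the infimum over $\gamma$. ∎

**Lemma 2.** If $d_1-d_0\le\ell$, the canonical model satisfies $N=S$.

*Proof.* Consider two solutions of (2) that start at $y_0$ with slopes differing by $\delta>0$. Their difference $\Delta$ satisfies $\|\Delta'-\delta\|\le\theta\|\Delta'\|$, where $\theta=K(\ell+\ell^2)<1/2$. Therefore $\Delta'\ge\delta(1-2\theta)/(1-\theta)$. The terminal value is thus a continuous function of the initial slope that maps onto $\mathbb R$. So some solution $\gamma$ joins $y_0$ to $y_1$.

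Almost surely, a canonical curve meets $\gamma$ at most once. Hence $n(s):=\mathbb P[Y(d_0)\le y_0,\ Y(s)>\gamma(s)]$ satisfies

$$
n(s+h)-n(s)=\mathbb P[Y(s)\le\gamma(s),\ Y(s+h)>\gamma(s+h)].
$$

Fix $C,\epsilon>0$. Solutions with bounded jets at $s$ have bounded second derivatives. For small $h$, the last event therefore contains

$$
\{0\le\gamma(s)-Y(s)<h(Y'(s)-\gamma'(s)-\epsilon),\ |Y'(s)|\le C\}.
$$

Divided by $h$, the probability of this event tends to $\int_{|v|\le C}(v-\gamma'(s)-\epsilon)_+\,p(s,\gamma(s),v)\,dv$. Let $C\to\infty$ and $\epsilon\to0$. This gives $n'(s)\ge L(s,\gamma(s),\gamma'(s))$ wherever $n'$ exists. Since $n$ is nondecreasing, $N(y_0,y_1)\ge\mathcal A(\gamma)\ge S(y_0,y_1)$. Lemma 1 gives the reverse inequality. ∎

#### A.3 Proof of Theorem 2(i)–(ii)

*Step 1: Rewiring.* Fix a partition $d_0=s_0<\dots<s_r=d_1$ with mesh at most $\ell$. Draw $n$ independent canonical curves. Almost surely they take distinct values at every $s_j$. Distinct solutions of (2) have different slopes wherever they meet, so there are finitely many meeting points.

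Number the curves from lowest to highest at $d_0$, and follow them as the dose increases. At each meeting point in $(d_0,d_1)$, reconnect the branches so that a curve with a smaller number leaves with a larger slope. Then select one rewired curve uniformly at random.

Except at meeting doses, the rewired curves have the same set of jets as the original ones. The selected curve therefore defines a model in $\mathcal M_=$. Denote its function $N$ by $N_n$.

*Step 2: The rewired model approaches the bound.* Fix $(y_0,y_1)$. Call a rewired curve *marked* if it starts at or below $y_0$. Let $R$ be the number of marked curves that end above $y_1$, so that $N_n(y_0,y_1)=\mathbb E[R]/n$.

We split the curves at each dose into a lower and an upper group, working backward from $d_1$. At $d_1$, split at $y_1$. Keep the size of the lower group fixed until reaching a meeting point with participants from both groups.

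Just to the right of that point, marked participants lie above unmarked ones. So either all lower participants are unmarked, or all upper participants are marked. In the first case, assign all participants to the upper group to the left of the point. Otherwise assign them all to the lower group. Continue in this way, and on reaching $d_0$ move the split to $y_0$.

Now read the construction forward. Only marked curves pass from the lower group to the upper, and only unmarked curves pass the other way. The total number of upward passages is therefore $R$.

At each meeting point, all incoming participants belong to one group. The number of upward passages is thus the same for the original curves. Choose thresholds $z_j$ that realize the split at $s_j$, with $z_0=y_0$ and $z_r=y_1$. Then

$$
\frac Rn\ \ge\ \sum_{j<r}\hat N_j(z_j,z_{j+1}),
$$

where $\hat N_j(z,z')$ is the fraction of original curves with $Y(s_j)\le z$ and $Y(s_{j+1})>z'$.

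By Lemma 2, the population counterpart of $\hat N_j$ is $S_j$, the function $S$ for the interval $[s_j,s_{j+1}]$. Concatenating curves gives $\sum_jS_j(z_j,z_{j+1})\ge S(y_0,y_1)$. Together with Lemma 1,

$$
S-\sum_{j<r}\mathbb E\|\hat N_j-S_j\|_\infty\ \le\ N_n\ \le\ S.
$$

By the bivariate Glivenko–Cantelli theorem, $N_n\to S$ uniformly. So $H_*$ is a uniform limit of CDFs generated by $\mathcal M_=$, all with the stated marginals. This proves (i).

*Step 3: Every larger CDF is a limit.* Lemma 1 shows that the closure in (ii) is contained in the stated set. For the converse, take $H\ge H_*$ with the same marginals. Partition each axis into finitely many intervals. Let $Q$ be the array of cell probabilities under $H$. Let $\mathcal C$ be the closure of the set of arrays generated by $\mathcal M_=$.

Suppose $P\in\mathcal C$ has mass exceeding $\epsilon$ in cells $(i,j')$ and $(i',l)$, where $i<i'$ and $l<j'$. We claim that moving mass $\epsilon$ from each of them to $(i,l)$ and $(i',j')$ leaves the array in $\mathcal C$.

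To see this, take a model whose array is close to $P$. Remove mass $\epsilon$ proportionally from each of the two cells, and pair the removed curves independently. Replace each pair by its pointwise minimum and maximum. For absolutely continuous curves, this preserves the unordered pair of jets at almost every dose. The new model is in $\mathcal M_=$ and has the modified array, which proves the claim.

Consider the arrays in $\mathcal C$ whose cumulative sums do not exceed those of $Q$. This set is compact, and it is nonempty by Step 2. Choose $P$ in it to maximize the total of the cumulative sums. Let $\Delta\ge0$ denote the cumulative sums of $Q-P$, and suppose $P\ne Q$.

Let $(i,j)$ be the first cell, row by row, at which $P$ and $Q$ differ. Then $Q_{ij}>P_{ij}$. Since row sums agree, there is a first $j'>j$ with $P_{ij'}>Q_{ij'}$. Since column sums agree, there is a first row $i'>i$ in which $P_{i'l}>0$ for some $l\in[j,j')$. For $i\le b<i'$ and $j\le c<j'$,

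$$
\Delta(b,c)\ge\Delta(b,j-1)+Q_{ij}-P_{ij}>0.
$$

The transfer above raises the cumulative sums of $P$ by $\epsilon$ exactly on $[i,i')\times[l,j')$. For small $\epsilon$, this contradicts maximality. Hence $Q\in\mathcal C$.

Refining the partitions shows that $H$ is a weak limit of laws generated by $\mathcal M_=$. Since $\mathcal M_=\subseteq\mathcal M_\le$, part (ii) follows for both classes. ∎

#### A.4 Proof of Corollary 1, Theorem 1(iv) and Theorem 2(iii)

Take a model in $\mathcal M_=$ and two independent curves from it. Define

$$
\kappa(s,s'):=\mathbb P[Y(s)\le\tilde Y(s),\ Y(s')>\tilde Y(s')],
\qquad
\lambda(s):=\iint L(s,y,w)\,p(s,y,w)\,dy\,dw.
$$

By R1(b), $\lambda$ is bounded. The probability of a change of order is $2\kappa(d_0,d_1)$, and (4) equals $2\int_{d_0}^{d_1}\lambda$. Conditioning on $\tilde Y$ and using Lemma 1 gives

$$
\kappa(d_0,d_1)\le\mathbb E\big[S(\tilde Y(d_0),\tilde Y(d_1))\big]\le\mathbb E[\mathcal A(\tilde Y)]=\int_{d_0}^{d_1}\lambda(s)\,ds. \tag{A.2}
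$$

*Corollary 1.* The bound is (A.2). Suppose it holds with equality, and apply (A.2) to each cell of a partition. The expected number of order changes along the partition then cannot exceed the probability of a change between the endpoints. So there is almost surely at most one change. Using all partitions with rational interior points, and continuity of the curves, shows that the model is 1-crossing.

Conversely, suppose the model is 1-crossing. Then $\kappa$ is additive over adjacent intervals. For almost every $s$, the derivatives $M=Y'(s)$ and $\tilde M=\tilde Y'(s)$ exist almost surely and the jets have density $p(s,\cdot)$. Fix such an $s$ and constants $C,\epsilon>0$. Let

$$
E_h:=\{0\le\tilde Y(s)-Y(s)<h(M-\tilde M-2\epsilon),\ |M|\le C,\ |\tilde M|\le C\}.
$$

On $E_h$, the curve $Y$ overtakes $\tilde Y$ by $s+h$ unless one of the two difference quotients is more than $\epsilon$ away from its derivative.

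For each curve, this exception has probability $o(1)$. Conditional on that curve, $E_h$ has probability at most $2Ch\sup f$. The exceptions within $E_h$ therefore have probability $o(h)$.

Apply Fatou's lemma to $\mathbb P[E_h]/h$, and then let $C\to\infty$ and $\epsilon\to0$. This yields $\liminf_{h\downarrow0}\kappa(s,s+h)/h\ge\lambda(s)$. Since $\kappa(d_0,\cdot)$ is nondecreasing, $\kappa(d_0,d_1)\ge\int\lambda$, and equality holds in (A.2). ∎

**Lemma 3.** If the second inequality in (A.2) is an equality, the model is canonical on $[d_0,d_1]$.

*Proof.* Almost every curve $\gamma$ then minimizes $\mathcal A$ given its endpoints, and has $\gamma'\in J$ almost everywhere. Let

$$
T(s,y,w):=\int_w^\infty p(s,y,v)\,dv=-\partial_wL(s,y,w).
$$

By (A.1), we may differentiate $\mathcal A$ along smooth variations. The du Bois-Reymond lemma gives an absolutely continuous $\xi$ such that, almost everywhere,

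$$
T(s,\gamma,\gamma')=\xi,\qquad\xi'=-\partial_yL(s,\gamma,\gamma').
$$

The set $O:=\{s:0<\xi(s)<f(\gamma(s)|s)\}$ is relatively open and has full measure. On $O$, the first equation can be solved for $\gamma'$, because $\partial_wT=-p<0$ on $J$. Hence $\gamma$ is $C^1$ on $O$. It follows that $\xi$ is $C^1$ and $\gamma$ is $C^2$ there. Differentiating the first equation gives

$$
p\,\gamma''=\partial_sT+\gamma'\partial_yT+\partial_yL=\int_{\gamma'}^\infty(\partial_dp+v\,\partial_yp)\,dv=p\,a.
$$

On each component of $O$, the curve thus equals a solution of (2) whose slope stays in $J$ on all of $I$. By continuity, the endpoints of the component also lie in $O$. So $O=[d_0,d_1]$, and $\gamma$ solves (2) throughout. Since the jets have density $p$, the model is canonical on this interval. ∎

*Theorem 1(iv).* On each sufficiently short interval, 1-crossing gives equality in (A.2), so Lemma 3 applies. Overlapping intervals cover $I$. ∎

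*Theorem 2(iii).* Suppose the canonical model is 1-crossing on $[d_0,d_1]$. Curves cross whenever they meet, so almost surely no two sampled curves in Step 1 meet twice. At each meeting, the curve with the smaller number therefore arrives from below and already has the larger slope. The rewiring changes nothing. Thus $N_n$ equals the canonical $N$ for every $n$, and Step 2 gives $N=S$.

By Corollary 1, the canonical model has equality throughout (A.2). The two sides of the second inequality depend only on the endpoint law and on $p$, respectively. Any model in $\mathcal M_=$ with endpoint law $H_*$ therefore also has equality there, and Lemma 3 applies. ∎

#### A.5 Proof of Proposition 1

Under S1, conditioning on $D=d$ does not change the law of the curve given $X$. Part (i) follows from Theorem 1 and the uniqueness of solutions of (2).

For part (ii), condition on $(D,X)$. By Theorem 2 and the upper Fréchet bound, the CDF of $(Y,Y^\pi)$ lies between the canonical CDF and the comonotone one. For bivariate laws with common marginals, a pointwise larger CDF gives a larger expectation to every bounded continuous supermodular function (Tchen, 1980). This proves validity.

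The canonical model, drawn independently of $D$ given $X$, satisfies the assumptions and attains the lower endpoint. For the upper endpoint, draw $n$ canonical curves and sort them pointwise. Select one of the sorted curves uniformly at random. This model belongs to $\mathcal M_=$. By convergence of empirical quantiles, its law at any two doses tends to the comonotone law. Dominated convergence shows that the upper endpoint is approached. Mixtures of these models give the intermediate values. ∎

#### A.6 Proof of Proposition 2

By Theorem 1, the first-stage curve almost surely solves (2). Hence $V$ is its true jet at the smallest value of $Z$, and is a function of $(\eta,X)$. It follows that $Z\perp\!\!\!\perp(\varepsilon,V)\mid X$, and so $Z\perp\!\!\!\perp\varepsilon\mid V,X$. Finally, $D$ is the value at $Z$ of the solution that starts from $V$. It is therefore a function of $(Z,V,X)$. ∎

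### B Additional Results

**The Gaussian specification.** In Example 3, $p(d,y,v)=\varphi(y)\varphi(v/\sigma)/\sigma$, where $\varphi$ is the standard normal density. Then $\mathcal Tp=-yvp$, and (1) gives $a=-\sigma^2y$. Assumption R1 holds with $J=\mathbb R$.

The canonical curves are $A\cos\sigma d+B\sin\sigma d$, with $A$ and $B$ independent standard normals. They are 1-crossing on intervals of length at most $\pi/\sigma$, and scores at distance $t$ have correlation $\cos\sigma t$. The normal orthant formula gives $N(0,0)=\sigma t/(2\pi)$.

**A specification for cost shares.** Let $b$ be the Beta$(\alpha_1,\alpha_2)$ density, with mean $\mu$, and let $f_0$ be the logistic density. Take $p(d,y,v)=f_0(y-\mu d)\,b(v)$. Since

$$
\int_v^1(v'-\mu)\,b(v')\,dv'=\frac{v(1-v)\,b(v)}{\alpha_1+\alpha_2},
$$

equation (1) gives

$$
a(d,y,v)=\frac{f_0'(y-\mu d)}{f_0(y-\mu d)}\cdot\frac{v(1-v)}{\alpha_1+\alpha_2}.
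$$

Assumption R1 holds with $J=(0,1)$. Because $|f_0'/f_0|\le1$, the canonical curves are valid cost functions whenever $\alpha_1+\alpha_2\ge1$.
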